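# Sharp Weight Thresholds for the Worst-Case Complexity of the Adaptive Weighted Hybrid Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive weighted hybrid conjugate gradient (AWHCG) method of Jong, Kim and Ri has a Hestenes-Stiefel weight $w_1$, a Fletcher-Reeves weight $w_2$, a margin $\theta$ and two safeguards, the larger of which we denote by $\tau\in[0,1]$. We bound from above and below the worst-case number $N$ of iterations needed to reach gradient norm $\varepsilon$. The objectives are nonconvex and of arbitrary dimension, with a fixed, sufficiently large Hessian bound and an initial level set of diameter at most one. If $w_2<1$, or if $w_2=1$ and $w_1<\theta/2$, then $N=\Theta(\varepsilon^{-2})$. If $w_2=1$ and $w_1>\theta/2$, as in the published experiments, then $N=\Theta(\varepsilon^{-2}/(\varepsilon+\tau))$. If $w_2>1$ and $\tau=0$, then $N=\exp\Theta(1/\varepsilon)$. Only the pair $(w_1,w_2)=(\theta/2,1)$ is left without matching bounds.

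**Keywords:** Unconstrained optimization, Conjugate gradient methods, Worst-case complexity, Lower bounds, Backtracking line search

## 1. INTRODUCTION

We are concerned with the problem

$$\min_{x\in R^n} f(x),\tag{1}$$

where $f$ is smooth and possibly nonconvex. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The conjugate gradient (CG) methods considered here have the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_0=-g_0,\qquad d_k=-l_kg_k+\beta_kd_{k-1}.\tag{2}$$

Backtracking takes for $t_k$ the first of the numbers $t=1,\alpha,\alpha^2,\dots$ that satisfies the Armijo condition

$$f(x_k+td_k)\le f_k+\rho t\,g_k^Td_k.\tag{3}$$

Al-Baali [2] proved that the Fletcher-Reeves (FR) method converges globally with a strong Wolfe line search. Gilbert and Nocedal [3] extended this to $|\beta_k|\le\beta_k^{FR}$ and showed that a larger multiple of $\beta_k^{FR}$ can fail. They also treated the nonnegative Hestenes-Stiefel (HS) parameter under Wolfe and sufficient descent conditions. Zhang et al. [4] and Stanimirović et al. [5] chose $l_k$ so that $g_k^Td_k=-\|g_k\|^2$, which allows line searches of Armijo type.

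For smooth nonconvex functions, the optimal order of the number of iterations needed to reach $\|g_k\|\le\varepsilon$ is $\varepsilon^{-2}$ [6,7]. CG methods with this complexity have been obtained by means of restarts or safeguards [8,9,10]. Das Gupta et al. [11] studied the worst case of unrestarted methods for strongly convex functions and exact line search.

Jong, Kim and Ri [1] proposed the AWHCG method, which weights the HS and FR parameters by $w_1$ and $w_2$ and adaptively keeps $l_k\ge\theta>0$. They proved $\liminf\|g_k\|=0$ and asked how the weights should be chosen. Their proof rests on a safeguard $\tau_2>0$. Its estimates give $\|d_k\|=O(\|g_k\|/\tau_2)$, and hence $O(\tau_2^{-2}\varepsilon^{-2})$ iterations, for all weights alike.

We show how far this bound can be improved. Table 1 collects the results. They hold uniformly in the safeguards $\tau_1,\tau_2\in[0,1]$, with $\tau=\max\{\tau_1,\tau_2\}$.

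**Table 1.** Worst-case iteration number under Assumption 1, for large fixed $L$ and small $\varepsilon$

| Weights | Complexity |
|---|---|
| $w_2<1$, or $w_2=1$ and $w_1<\theta/2$ | $N(\varepsilon)\asymp\varepsilon^{-2}$ |
| $w_2=1$ and $w_1>\theta/2$ | $N(\varepsilon)\asymp\varepsilon^{-2}/(\varepsilon+\tau)$ |
| $w_2>1$ | $\log N(\varepsilon)\asymp\log(1/\varepsilon)+\min\{1/\varepsilon,\log(1/\tau)\}$ |

The choice $w_1=4$, $w_2=\theta=1$ of [1] lies in the second row. Our upper bounds use the inequality $l_k\ge\theta$, which plays no part in the convergence proof of [1], as a substitute for a curvature condition. The idea that slowly turning directions cannot travel far in a bounded set comes from [3]. For the lower bounds we prescribe the iterates and then interpolate, as in [6,12].

Section 2 recalls the method and normalizes its recurrences. Section 3 proves the upper bounds, Section 4 constructs the matching examples, and Section 5 concludes.

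## 2. THE ADAPTIVE WEIGHTED HYBRID CG METHOD

Put $G_k=\|g_k\|$ and $a^+=\max\{a,0\}$.

**Algorithm 1** (AWHCG method [1])

**Step 0.** Fix $\rho,\alpha\in(0,1)$, $\lambda_0,\theta,w_1,w_2>0$ and $\tau_1,\tau_2\in[0,1]$. Set $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $G_k\le\varepsilon$. Otherwise find $t_k$ by backtracking on (3), set $x_{k+1}=x_k+t_kd_k$, and increase $k$ by one.

**Step 2.** Compute

$$\beta_k=\min\left\{\frac{w_1(g_k^Ty_{k-1})^+}{\max\{y_{k-1}^Td_{k-1},\tau_1G_k\|d_{k-1}\|\}},\ \frac{w_2G_k^2}{\max\{G_{k-1}^2,\tau_2G_k\|d_{k-1}\|\}}\right\},\tag{4}$$

$$\lambda_k=\max\left\{\lambda_{k-1},\ \theta-\beta_k\frac{g_k^Td_{k-1}}{G_k^2}\right\},\qquad l_k=\lambda_k+\beta_k\frac{g_k^Td_{k-1}}{G_k^2}.\tag{5}$$

**Step 3.** Form $d_k$ by (2) and return to Step 1.

**Remark 1.** *The safeguards are positive in [1]. We include their limit zero, reading the first quotient in (4) as $0$ if its numerator vanishes and as $+\infty$ if only its denominator does. We omit the stopping test of [1] on the change of $f$, since it does not certify a small gradient.*

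We have $g_k^Td_k=-a_kG_k^2$, where $a_0=1$ and $a_k=\lambda_k$ for $k\ge1$. Define

$$p_k=\frac{d_k}{a_kG_k^2},\qquad \sigma_k=\frac1{\|p_k\|},\qquad u_k=\sigma_kp_k.$$

Then $g_k^Tp_k=-1$, and $\sigma_k=-g_k^Tu_k$ is the rate of descent along the unit direction $u_k$. For $k\ge1$ let

$$r_k=-g_k^Tp_{k-1},\qquad \gamma_k=\frac{g_k^Ty_{k-1}}{G_k^2},\qquad \omega_k=\frac{G_k}{\sigma_{k-1}},$$

$$b_k=\frac{\beta_ka_{k-1}G_{k-1}^2}{G_k^2},\qquad c_k=\frac{b_k}{\lambda_k},\qquad q_k=\frac{l_k}{\lambda_k},\qquad \nu_k=\frac{w_1\gamma_k^+}{\lambda_k}.$$

**Lemma 1.** *For $k\ge1$ we have $q_k=1-r_kc_k$ and*

$$b_k=\min\left\{\frac{w_1\gamma_k^+}{\max\{1-r_k,\tau_1\omega_k\}},\frac{w_2a_{k-1}}{\max\{1,\tau_2a_{k-1}\omega_k\}}\right\},\qquad\lambda_k=\max\{\lambda_{k-1},\theta+r_kb_k\},\tag{6}$$

$$p_k=c_kp_{k-1}-\frac{q_k}{G_k^2}g_k,\qquad \frac1{\sigma_k^2}=\frac{c_k^2}{\sigma_{k-1}^2}+\frac{q_k(2-q_k)}{G_k^2},\tag{7}$$

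$$\theta/\lambda_k\le q_k\le1-c_k+\nu_k,\tag{8}$$

$$\left|1-\frac{c_k\sigma_k}{\sigma_{k-1}}\right|\le\frac{q_k\sigma_k}{G_k},\qquad\|u_k-u_{k-1}\|\le\frac{2q_k\sigma_k}{G_k}.\tag{9}$$

**Proof.** The identities follow by substitution in (2), (4) and (5), and the second one in (7) by squaring the first. From (6) we get $\lambda_k-r_kb_k\ge\theta$ and $(1-r_k)b_k\le w_1\gamma_k^+$, which is (8). By (7), the vector $u_k-(c_k\sigma_k/\sigma_{k-1})u_{k-1}$ has norm $q_k\sigma_k/G_k$. The triangle inequality gives (9). ∎

## 3. COMPLEXITY ANALYSIS

**Assumption 1.** *The function $f$ is twice continuously differentiable, $\|\nabla^2f\|\le L$ on $R^n$, and the set $\{x: f(x)\le f_0\}$ has diameter at most $1$.*

Other diameters reduce to this one by passing to $D^{-2}f(Dx)$, which leaves $L,t_k,\beta_k,\lambda_k$ unchanged.

Let $N(\varepsilon)$ be the supremum of the stopping index over all $n$, $f$ and $x_0$ satisfying Assumption 1. Constants written $C$, or implied by $\lesssim$ and $\asymp$, depend only on $L,\rho,\alpha,\theta,\lambda_0,w_1,w_2$. Throughout, $\varepsilon$ is sufficiently small in terms of these parameters.

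In this section suppose that Assumption 1 holds and $G_k>\varepsilon$ for $0\le k\le N$. Then $G_k\le L$ and $f_0-\min f\le L/2$. If $t_k=1$, then $\|s_k\|\ge a_k\sigma_k$. Otherwise $t_k/\alpha$ violates (3), so $\|s_k\|\ge2\alpha(1-\rho)\sigma_k/L$. Summing (3) and using the Lipschitz continuity of the gradient, we obtain

$$\sum_{k=0}^N\sigma_k^2\lesssim\sum_{k=0}^N\sigma_k\|s_k\|\lesssim1,\qquad \nu_k\lesssim\gamma_k^+\le\frac{L\|s_{k-1}\|}{\varepsilon}.\tag{10}$$

Put $\xi_k=\max\{3,\varepsilon/\sigma_k\}$. By (7),

$$(\varepsilon/\sigma_k)^2\le c_k^2\xi_{k-1}^2+\big(q_k(2-q_k)\big)^+\le c_k^2\xi_{k-1}^2+\min\{1,2q_k\}.\tag{11}$$

Also $\varepsilon/\sigma_1\le1+w_2/\lambda_1$, and $b_k\le w_2\lambda_{k-1}\le w_2\lambda_k$ for $k\ge2$.

**Lemma 2.** *For $k\le N$ we have $\xi_k\le e^{C/\varepsilon}$. If $w_2\le1$, then $\xi_k\lesssim1/\varepsilon$.*

**Proof.** Let $0<\eta\le1/2$. Suppose that $\sigma_k<\eta\varepsilon^2$ for $i\le k\le j$, and put $S=\sum_{k=i}^j\|s_k\|$. For $i<k\le j$, (8) and (9) give

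$$q_k\sigma_k\le\sigma_k-c_k\sigma_k+\nu_k\sigma_k\le\sigma_k-\sigma_{k-1}+\tfrac12q_k\sigma_k+\nu_k\sigma_k.$$

Hence, by (9) and (10),

$$\sum_{k=i+1}^j\|u_k-u_{k-1}\|\le\frac4\varepsilon\Big(\sigma_j+\sum_{k=i+1}^j\nu_k\sigma_k\Big)\le2+C\eta S.$$

Summation by parts yields

$$S=u_j^T(x_{j+1}-x_i)-\sum_{k=i+1}^j(u_k-u_{k-1})^T(x_k-x_i)\le3+C\eta S.$$

Fix $\eta$ so small that this forces $S\le6$.

Given $j$ with $\sigma_j<\eta\varepsilon^2$, take the smallest such $i$. Then $i\ge2$ and $\xi_{i-1}\lesssim1/\varepsilon$. Since $\|s_{i-1}\|\le1$, (10) gives $\sum_{k=i}^j\nu_k\lesssim1/\varepsilon$.

By (8), $c_k\le1-q_k+\nu_k$. Treating $q_k\le1$ and $q_k>1$ separately, we find $c_k^2+(q_k(2-q_k))^+\le(1+\nu_k)^2$. Thus (11) gives $\xi_k\le(1+\nu_k)\xi_{k-1}$, which proves the first claim. If $w_2\le1$, then $c_k\le1$, and (8) and (11) give $\xi_k^2\le\xi_{k-1}^2+2\nu_k$. This proves the second. ∎

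Backtracking alone does not exclude very short steps. The next lemma will show that the rule (5) makes them rare.

**Lemma 3.** *Let $w_2\le1$, let $\delta>0$ be a constant, and put $\mathcal K=\{2\le k\le N:\lambda_k-b_k>\delta\}$. Then*

$$|\mathcal K|\le\sum_{k\in\mathcal K}\xi_{k-1}^{1/2}\lesssim\varepsilon^{-2}.$$

**Proof.** For $k\ge2$ we claim that

$$\varepsilon/\sigma_k\le c_k\xi_{k-1}+2(1-c_k)+2\nu_k/\xi_{k-1}.$$

If $c_k<1/2$, use $\varepsilon/\sigma_k\le c_k\xi_{k-1}+1$. Otherwise (11) gives $\varepsilon/\sigma_k\le c_k\xi_{k-1}+2q_k/\xi_{k-1}$, and (8) applies.

Put $V_k=\lambda_k(\xi_k-3)\ge0$. Subtracting $3$ in the claim and multiplying by $\lambda_k$, we obtain

$$V_k+(\lambda_{k-1}-b_k)(\xi_{k-1}-3)+\mathbf 1_{\{\xi_k>3\}}(\lambda_k-b_k)\le V_{k-1}+\frac{2w_1L\sigma_{k-1}\|s_{k-1}\|}{\varepsilon^2}.$$

When $\xi_k=3$ this holds trivially. All terms on the left are nonnegative, and $V_1\le1$. By (10), therefore, $\max_k V_k$ and the sums over $k$ of the other two terms on the left are $O(\varepsilon^{-2})$. By (10) again, only $O(\varepsilon^{-2})$ indices have $\xi_k=3$. Hence $|\mathcal K|\lesssim\varepsilon^{-2}$.

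Each $k\in\mathcal K$ satisfies $\lambda_{k-1}-b_k>\delta/2$ or $\lambda_k-\lambda_{k-1}>\delta/2$. Over indices of the first kind, even the sum of $\xi_{k-1}$ is $O(\varepsilon^{-2})$. At the $j$th index of the second kind we have $\lambda_{k-1}\gtrsim j$, so $\xi_{k-1}\le3+C\varepsilon^{-2}/j$. Summing square roots over $j\le|\mathcal K|$ completes the proof. ∎

**Theorem 1.** *Under Assumption 1, the following bounds hold.*

*(a) If $w_2<1$, or if $w_2=1$ and $w_1<\theta/2$, then $N(\varepsilon)\lesssim\varepsilon^{-2}$.*

*(b) If $w_2=1$, then $N(\varepsilon)\lesssim\varepsilon^{-2}/(\varepsilon+\tau)$.*

*(c) For all weights, $\log N(\varepsilon)\lesssim\log(1/\varepsilon)+\min\{1/\varepsilon,\log(1/\tau)\}$.*

**Proof.** By (10), $N\lesssim\varepsilon^{-2}\max_k\xi_k^2$. By (6) and (10), $\tau b_k\omega_k\lesssim1/\varepsilon$, so (7) gives $\tau\xi_k\lesssim1/\varepsilon$. Together with Lemma 2 this proves (c). If $w_2<1$, then (11) shows that $\xi_k\lesssim1$, which proves the first case of (a).

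Now let $w_2=1$ and $\delta<\theta$. For $k\ge2$ outside $\mathcal K$, (8) gives

$$w_1\gamma_k\ge\theta-\delta.\tag{12}$$

For (b), take $\delta=\min\{\theta,\lambda_0\}/2$. Such an index has $\|s_{k-1}\|\gtrsim\varepsilon$ by (10) and (12). It also has $b_k\ge\lambda_0/2$, so (6) gives

$$\tau\varepsilon/\sigma_{k-1}\le\tau\omega_k\lesssim1+\gamma_k\lesssim\|s_{k-1}\|/\varepsilon.$$

Since $\sigma_{k-1}\gtrsim\varepsilon^2$ by Lemma 2, we get $\sigma_{k-1}\|s_{k-1}\|\gtrsim\varepsilon^2(\varepsilon+\tau)$. Now (10) and Lemma 3 prove (b).

If $w_1<\theta/2$, choose $\delta$ so that $\Gamma=(\theta-\delta)/w_1-1>1$. As $\gamma_k\le1+G_{k-1}/G_k$, (12) gives $G_k\le G_{k-1}/\Gamma$ outside $\mathcal K$. For $k\in\mathcal K$,

$$\log\frac{G_k}{G_{k-1}}\le\log\Big(1+\frac{L\|s_{k-1}\|}\varepsilon\Big)\le\log\xi_{k-1}+\frac{L\sigma_{k-1}\|s_{k-1}\|}{\varepsilon^2}.$$

By (10) and Lemma 3, $(N-1-|\mathcal K|)\log\Gamma\le\log(L/\varepsilon)+C\varepsilon^{-2}$. This completes (a). ∎

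**Remark 2.** *The proof uses (4) only as an upper bound on $\beta_k\ge0$. Theorem 1 therefore covers every rule that adapts the weights within $[0,w_1]\times[0,w_2]$.*

## 4. WORST-CASE EXAMPLES

In this section the constants do not depend on $L$. A *run* is a list of triples $(x_k,f_k,g_k)$, $0\le k\le N$, with distinct points, such that

$$x_{k+1}=x_k+t_kd_k,\qquad t_k\in\{1,\alpha,\alpha^2,\dots\},\qquad f_{k+1}=f_k+\rho g_k^Ts_k,$$

where $d_k$ is computed from the listed gradients by (2), (4) and (5). Up to translations, a run is specified by its gradients and step sizes. The *trial points* of step $k$ are the points $x_k+td_k$ with $t\in(t_k,1]$ a power of $\alpha$. Put $T_j(x)=f_j+g_j^T(x-x_j)$.

**Lemma 4.** *Let $M,R\ge1$. Suppose that a run has $1/M<G_k\le M$ and $\|x_k-x_0\|\le R$ for all $k$, and that*

$$|f_j-T_i(x_j)|\le M\|x_i-x_j\|^2,\qquad\|g_i-g_j\|\le M\|x_i-x_j\|\tag{13}$$

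*for all $i,j$. Suppose also that*

$$T_j(z)+M\|z-x_j\|^2>f_k+\rho g_k^T(z-x_k)\tag{14}$$

*whenever $z$ is a trial point of step $k$ and $x_j$ is an iterate nearest to $z$. Then $N(\varepsilon)>N$ for $L\ge26M$ and $\varepsilon\le1/(8MR)$.*

**Proof.** We use the extension formula of [13]. Put $B=13M$ and

$$Q_j=T_j+B\|\cdot-x_j\|^2,\qquad W=\min_jQ_j+B\|\cdot\|^2,\qquad F=\operatorname{conv}W-B\|\cdot\|^2.$$

The inequality $W(x+h)+W(x-h)-2W(x)\le4B\|h\|^2$ passes to the convex envelope. So the second differences of $F$ are at most $2B\|h\|^2$ in modulus.

Given $x$, let $x_i$ be a nearest iterate. For any $j$, put $a=\|x-x_j\|$, so that $\|x_i-x_j\|\le2a$. By (13), $T_j(y)-T_i(y)\ge-5Ma^2-M\|y-x_j\|^2$ for all $y$. Since $\|y-x_j\|^2+\|y-x\|^2\ge a^2/2$, it follows that

$$Q_j(y)\ge T_i(y)+Ma^2-B\|y-x\|^2.\tag{15}$$

Replacing $a$ by $\|x-x_i\|$ and adding $B\|y\|^2$ gives an affine minorant of $W$. Hence

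$$F(x)\ge T_i(x)+M\|x-x_i\|^2.\tag{16}$$

For $j\ne i$, (15) shows that $\min_y\{Q_j(y)-Q_i(y)+2B\|y-x\|^2\}$ is positive at $x=x_i$, and hence for $x$ near $x_i$. The same minorant argument then gives $F=Q_i$ near $x_i$.

Mollifying $F$ with a radial kernel of small support thus adds the same constant near every iterate. Subtract this constant and call the result $f$. Then $f$ interpolates the run, $\|\nabla^2f\|\le26M$, and $f$ is uniformly as close to $F$ as we wish. By (14) and (16) all trial points are rejected, so Algorithm 1 follows the run.

Finally, $f_0-f_N\le2MR^2$ by (13). By (16), the initial level set lies within distance $3R$ of the iterates, so its diameter is at most $8R$. Rescale with $D=8R$. ∎

**Theorem 2.** *For all weights and all sufficiently large $L$, $N(\varepsilon)\gtrsim\varepsilon^{-2}$.*

**Proof.** Put $\lambda=\max\{\lambda_0,\theta\}$ and $v_i=2e_{i+1}-e_i$, with $e_i$ orthonormal. Take $t_k=1$ and

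$$g_0=(1+3\lambda)v_1,\qquad g_{2i-1}=v_i,\qquad g_{2i}=-3v_i\qquad(i\ge1).$$

For odd $k$ we have $\gamma_k<0$, so $\beta_k=0$. For even $k\ge2$, $g_k$ is a positive multiple of $d_{k-1}$. In both cases $\lambda_k=\lambda$ and $d_k=-\lambda g_k$. Since $\|\sum\chi_iv_i\|^2\asymp\sum\chi_i^2$, we get $\|x_i-x_j\|^2\asymp|i-j|\asymp|f_i-f_j|$. There are no trial points, and Lemma 4 applies with $M\asymp1$ and $R\asymp\sqrt N$. ∎

In the next example the gradient nearly reverses at each step, which keeps the FR term of (4) active. A small rotating component bends the path into a spiral, so that it stays in a small region.

**Theorem 3.** *If $w_2=1$, $w_1>\theta/2$ and $L$ is sufficiently large, then $N(\varepsilon)\gtrsim\varepsilon^{-2}/(\varepsilon+\tau)$.*

**Proof.** *Step 1: one cycle.* Put $\lambda=\max\{\lambda_0,\theta\}$ and $q=\theta/\lambda\le1$. Since $w_1>\theta/2$, there are $A,B>0$ with

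$$B^2+4A^2=\frac q{2-q},\qquad \frac{8A^2}{B^2+4A^2}\ge\frac\theta{w_1}.$$

We shall fix a small constant $\eta$ and large integer constants $m_0,J,k_0$, in this order. The points of a cycle are indexed by $k_0\le k\le K$, where $K\ge2k_0$.

Choose $\zeta_k\in\mathbb C$, turning counterclockwise, with $|\zeta_k|^2=k$ and $|\zeta_k-\zeta_{k-1}|=B$. The angular increments are $Bk^{-1/2}+O(k^{-3/2})$. After a rotation, therefore,

$$\zeta_k=\sqrt k\,e^{2\mathrm iB\sqrt k}+O(1),\qquad\zeta_k-\zeta_{k-1}=\mathrm iBe^{2\mathrm iB\sqrt k}+O(k^{-1/2}).\tag{17}$$

Let $P_k=(\zeta_k,(-1)^kA,v)$, where $v$ is a fixed vector with $1\le\|v\|\le2$. We call the last block of a point its *height*. Define

$$g_{k_0}=-cP_{k_0}/\|P_{k_0}\|^2,\qquad g_k=-(2-q)(P_k-P_{k-1})\quad(k_0<k<K),$$

with $c\in(1-q,1]$ to be chosen. For $k>k_0$, direct calculation gives

$$G_k^2=q(2-q),\qquad g_k^TP_k=-1,\qquad g_k^TP_{k-1}=q-1,\qquad P_k=P_{k-1}-qg_k/G_k^2.$$

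Suppose that the cycle starts with $\beta_{k_0}=0$ and $\lambda_{k_0}=\lambda$, so that $p_{k_0}=P_{k_0}/c$. We check that $p_k=P_k$ and $\lambda_k=\lambda$ afterwards, first for $\tau=0$.

At $k=k_0+1$ we have $r_k=(1-q)/c$. Also $\gamma_k$ depends continuously on $c$ and is at least $1/2$ for large $k_0$. Choose $c$ to solve $c=\min\{1,1-q+w_1\gamma_k/\lambda\}$. Then (6) gives $b_k=\lambda c$ and $\lambda_k=\lambda$, and (7) gives $p_k=P_k$. For later $k$ we have $r_k=1-q$ and $\gamma_k\ge8A^2/(B^2+4A^2)\ge\theta/w_1$. Hence $b_k=\lambda_k=\lambda$ and again $p_k=P_k$.

Throughout, $1-r_k\gtrsim1$ and $\omega_k\lesssim\sqrt K$. The safeguards are therefore inactive if $\tau\sqrt K$ is below a small constant.

Let $\hat t_k$ be the largest power of $\alpha$ not exceeding $\sqrt{k_0/k}$. Take $t_{k_0}=t_{K-1}=1$. For the other indices, take $t_k=\hat t_k$ if $k$ is even and $t_k=\alpha^J\hat t_k$ if $k$ is odd. Put $\bar h=\lambda q(2-q)$. Then $s_k=h_kP_k$, where $h_{k_0}\asymp1$ and $h_k=\bar ht_k$ for $k>k_0$. The value falls by $\rho ch_{k_0}$ in the first step and by $\rho h_k$ in the others. Every step has length $\gtrsim1$, and $\sum h_k\asymp\sqrt K$.

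The cycle has diameter $O(\sqrt K)$. Indeed, by (17) and comparison with an integral, a sum of $\zeta_k$ over successive indices of one parity ending at $k'$ is $O(k')$. A block with constant $\hat t_k$ ending at $k'$ thus contributes $O(\sqrt{k'})$ to $\sum h_k\zeta_k$, and these bounds sum geometrically. The last step and the other coordinates contribute $O(\sqrt K)$.

*Step 2: trial points within a cycle.* Let $z=x_k+hP_k$ be a trial point, so that $k_0<k<K-1$ and $h_k<h\le\bar h$. We show that every $x_j$ in the cycle satisfies

$$\|z-x_j\|\gtrsim1\qquad\text{or}\qquad T_j(z)>f_k-\rho h.\tag{18}$$

If $|j-k|>\eta\sqrt k$, the heights of $x_j$ and $x_k$ differ by at least $\bar h\alpha\eta\sqrt{k_0}/5\ge4\bar h$, and the first alternative holds. For indices within $\eta\sqrt k$ of $k$, (17) shows that the vectors $P_i$ make mutual angles at most $\pi/3$, and so do the increments $\zeta_i-\zeta_{i-1}$. This gives the first alternative for the remaining $j\le k$. The same two observations show that distinct iterates of the cycle are at distance $\gtrsim1$.

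It remains to consider $1\le m=j-k\le\eta\sqrt k$. With sums over $k\le i<j$, put $H=\sum h_i$ and $E=\sum h_i(P_k-P_i)$. Since $\|P_i-P_{i-1}\|\le1$,

$$z-x_j=(h-H)P_k+E,\qquad\|z-x_j\|\ge|h-H|\sqrt k-Hm.\tag{19}$$

First let $j<K$ and $m\ge m_0$. We have

$$g_j^T(P_k-P_i)\ge(2-q)\big(B^2(i-k)/2-4A^2\big).$$

In this range the $h_i$ of even index are comparable and dominate those of odd index. For large $m_0$, therefore, $g_j^TE\ge Hm/C_1$, where $m_0$ and $C_1$ depend only on $A,B,\alpha$. Since $|g_j^TP_k|\le1+m$,

$$T_j(z)-f_k+\rho h=(h-H)(\rho+g_j^TP_k)+g_j^TE\ge m\big(H/C_1-3|h-H|\big).$$

Either this is positive, or (19) gives $\|z-x_j\|\gtrsim1$, provided that $\eta\le1/(6C_1)$.

Next let $j<K$ and $m<m_0$. If $m=1$, then $h\ge H/\alpha$. If $m\ge2$ and $k_0$ is large, then $H/h$ is an integer power of $\alpha$ times $S+\alpha^JS'$. Here $S,S'$ are positive numbers of the form $i+i'\alpha$ with integers $0\le i,i'\le m_0$. Choose $J$ so large that none of these finitely many numbers $S+\alpha^JS'$ is an integer power of $\alpha$. Then $|h-H|/H$ is bounded below independently of $k_0$, and (19) gives $\|z-x_j\|\gtrsim1$ for large $k_0$.

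Finally let $j=K$, so that $m\ge2$. Put $H'=H-\bar h$. Then

$$H-h\ge H'\ge(m-1)\bar h\alpha^{J+1}\sqrt{k_0/(2k)}.$$

By (19), $\|z-x_j\|\ge H'\sqrt k/2-\bar hm\gtrsim1$ for large $k_0$. This proves (18).

*Step 3: joining cycles.* Join $\bar\mu$ cycles end to end, giving each junction the initial gradient of the next cycle. In cycle $\mu$, multiply the first block of $P_k$ by $e^{\mathrm i\mu\varphi}$ and the second by $(-1)^\mu$, and take

$$v=v_\mu=e_{\mu+1}-e_\mu+K^{-1/4}e'_\mu,$$

where all $e_\mu,e'_\mu$ are orthonormal. Choose $\varphi$ so that $e^{\mathrm i\varphi}\zeta_{k_0}$ is within angle $\pi/3$ of $\zeta_{K-1}-\zeta_{K-2}$ and $|1-e^{\mathrm i\varphi}|\ge1$.

The first property gives $\gamma_k\le0$, and hence $\beta_k=0$, at each junction once $B\sqrt{k_0}/2-2A^2\ge1$. The second property and the alternating signs keep the first two blocks within $O(\sqrt K)$ of their initial values. Precede the first cycle by one step with $t_0=1$ and the same gradient. Then $\beta_1=0$ and $\lambda_1=\lambda$, so we have a run.

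Write heights as $\sum\chi_\mu v_\mu$. For two iterates or trial points, let $X$ be the difference of their heights and $\delta_\mu$ that of their coefficients, with $\delta_0=0$. Then

$$\|X\|^2=\sum(\delta_\mu-\delta_{\mu-1})^2+K^{-1/2}\sum\delta_\mu^2.$$

The sequence $\delta_\mu$ has a bounded number of jumps, so $\|X\|\gtrsim\max|\delta_\mu|$. As $h_{k_0}\asymp1$, all distinct iterates are at distance $\gtrsim1$, and (18) extends to iterates outside the cycle of $z$.

For two iterates, $|f_i-f_j|\le\sum|\delta_\mu|$, and all but at most two nonzero $|\delta_\mu|$ equal $\sum h_k\asymp\sqrt K$. Hence

$$|f_i-f_j|\lesssim1+\|X\|^2\lesssim K+\bar\mu\sqrt K.\tag{20}$$

Since $G_k\asymp1$, this proves (13) for a large constant $M$. The height of a trial point $z$ is within $2\bar h$ of that of $x_k$, so (20) also gives $f_k-f_j\lesssim1+\|z-x_j\|^2$. Either alternative in (18) now implies (14) for large $M$.

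Lemma 4 applies with $R^2\asymp K+\bar\mu\sqrt K$. Take $K\asymp(\varepsilon+\tau)^{-2}$ and $\bar\mu\asymp\varepsilon^{-2}K^{-1/2}$ with small constants. The run has length $\asymp\bar\mu K\asymp\varepsilon^{-2}/(\varepsilon+\tau)$. If this choice gives $K<2k_0$, then $\varepsilon+\tau\gtrsim1$ and Theorem 2 suffices. ∎

When $w_2>1$, a few steps can make $\sigma_k$ exponentially small. Afterwards $\lambda_k$ can grow while $\sigma_k$ stays small, so the condition $l_k\ge\theta$ no longer limits the number of short steps.

**Theorem 4.** *If $w_2>1$ and $L$ is sufficiently large, then*

$$\log N(\varepsilon)\gtrsim\log(1/\varepsilon)+\min\{1/\varepsilon,\log(1/\tau)\}.$$

**Proof.** *Step 1: gradients.* We work in $R^3$, first with $\tau=0$. Put $\Gamma=4\theta/w_1$ and $\bar G=1+4\Gamma$, and fix

$$\lambda\ge\max\{\lambda_0,\ 2\theta,\ \theta+w_2,\ w_1(1+\Gamma)/(w_2-1)\}.$$

Let $G_0=\sigma_0$ be a small constant. Choose $g_1$ with $G_1=1$ and $r_1=(\lambda-\theta)/w_2\ge1$. Then $\gamma_1\ge1/2$, and (6) gives $b_1=w_2$ and $\lambda_1=\lambda$.

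For $k\ge2$ we prescribe $G_k\ge1$, $\gamma_k>0$ and $\lambda_k\ge\lambda_{k-1}$ such that

$$b_k:=\lambda_k-\theta+w_1\gamma_k\le w_2\lambda_{k-1},$$

and set $r_k=(\lambda_k-\theta)/b_k\in(0,1)$. These values satisfy (6), with

$$q_k=\theta/\lambda_k\le1/2,\qquad c_k=1+(w_1\gamma_k-\theta)/\lambda_k.$$

They require the angle $\psi$ between $g_k$ and $g_{k-1}$ to satisfy $\cos\psi=(1-\gamma_k)G_k/G_{k-1}$. Both vectors must make an angle in $[\pi/2,\pi/2+2\sigma_{k-1}]$ with $p_{k-1}$. Rotating $g_k$ about $p_{k-1}$ shows that a suitable $g_k$ exists whenever $\min\{\psi,\pi-\psi\}\ge4\sigma_{k-1}$. By (7), $\sigma_k\le\sigma_{k-1}/c_k$.

Let $K$ be large. In the first phase, $2\le k\le K$, keep $\lambda_k=\lambda$ and take

$$\gamma_k=1,\ G_k\in[\bar G,2\bar G]\quad(k\text{ even}),\qquad\gamma_k=1+\Gamma,\ G_k\in[1,2]\quad(k\text{ odd}).$$

Then $|\cos\psi|\le1/2$. The product of two successive $c_k$ is at least $(1-\theta/\lambda)(1+3\theta/\lambda)>1$. Hence $\sigma_j\lesssim\vartheta^{j-k}\sigma_k$ for $k\le j\le K$, with a constant $\vartheta<1$. Put $N=\lfloor\vartheta^{-K/10}\rfloor$, so that $\sigma_K\lesssim N^{-10}$.

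In the second phase, $K<k\le N$, put $m=k-K+\lceil3/(w_2-1)\rceil$ and take

$$G_k=G_K,\qquad\gamma_k=N^{-4},\qquad\lambda_k/\lambda_{k-1}\in[1+2/m,\,1+3/m].$$

Here $\psi\asymp\|y_{k-1}\|\asymp N^{-2}$ and $m^2\lesssim\lambda_k\lesssim m^3$, so $\sum_{k>K}q_k\lesssim1$. With (9) we obtain, for all the permitted choices,

$$\sigma_j+\|u_j-u_k\|\le C\sigma_k\qquad(0\le k\le j\le N),\tag{21}$$

where $C$ does not depend on $G_0$. For small $G_0$ and large $K$, induction shows that all the gradients exist and that all $u_k$ lie within angle $\pi/6$ of $u_0$.

Moreover, $\sigma_k\ge e^{-CK}$ by (7), and $1-r_k\gtrsim N^{-7}$ for $k\ge2$. The same directions therefore arise whenever $\tau\le e^{-C'K}$ for a suitable constant $C'$.

*Step 2: step sizes.* Let $\delta$ be a small constant, and let $k_1=O(\log K)$ be the first index with $\sigma_{k_1}\le\delta/K$. For $k<k_1$ take $t_k=1$. These steps have lengths $\gtrsim1$ and total length $O(K/\delta)$.

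The later step lengths can be varied, because (7) gives

$$\|d_k\|^2=G_k^4b_k^2/\sigma_{k-1}^2+G_k^2\,\theta(2\lambda_k-\theta).$$

For $k_1\le k\le K$, varying $G_k$ with a suitable $t_k$ lets $\|s_k\|$ cover a subinterval of $[1,2/\alpha]$ of length $1$. For $k>K$, varying $\lambda_k$ lets it cover a subinterval of $[N^{-2},2N^{-2}/\alpha]$ of length $\gtrsim N^{-3}$.

Put $S_k=\sum_{i<k}\|s_i\|$. We choose the lengths successively so that

$$\big|S_i+\|z-x_i\|-S_j\big|\ge\sqrt{K\sigma_i}\tag{22}$$

for every trial point $z$ of every step $i\ge k_1$ and every $j>i$. For $j=i+1$ this is automatic if $\delta$ is small and $K$ is large. The trial points of step $i$ are at least $(1/\alpha-1)\|s_i\|$ apart. So each $i<k$ excludes only $O(1)$ intervals from the range of $\|s_k\|$.

For $k\le K$, we enlarge the radii of these intervals by $N^{-1/2}$. The excluded measure is then at most $C\sqrt\delta+CKN^{-1/2}<1$, with $C$ independent of $\delta$, so a choice exists. The steps with $k>K$ have total length $O(1/N)$, so the enlargement secures (22) for all $i\le K$ and all $j$. For $k>K$ only the indices $i>K$ matter. They exclude measure $O(\sqrt K N^{-4})=o(N^{-3})$, so a choice exists again.

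*Step 3: interpolation.* Since the directions are close to $u_0$, we have $\|x_i-x_j\|\asymp|S_i-S_j|$. If a step of index at most $K$ lies between $x_i$ and $x_j$, this distance is $\gtrsim1$, and (13) follows from $G_k\asymp1$. Otherwise $\|g_i-g_j\|\lesssim|i-j|N^{-2}\lesssim|S_i-S_j|$, and (21) gives

$$|f_j-T_i(x_j)|\lesssim\sigma_K|S_i-S_j|\lesssim|S_i-S_j|^2.$$

Thus (13) holds in both cases.

Let $z$ be a trial point of step $k$. An iterate $x_j$ nearest to $z$ has $j>k$, because the directions make acute angles. By (21) and (22), for small $\delta$,

$$z-x_j=Du_k+E,\qquad|D|\ge\sqrt{K\sigma_k},\qquad\|E\|\le CK\sigma_k\le|D|/2.$$

Also $f_k-f_j\lesssim K\sigma_k$ and $|g_j^Tu_k|\lesssim\sigma_k$. Hence $T_j(z)\ge f_k-CD^2$, while $\|z-x_j\|\ge|D|/2$. This proves (14) for a large constant $M$.

Lemma 4 applies with $R\asymp K$. Take for $K$ the integer part of a small multiple of $\min\{1/\varepsilon,\log(1/\tau)\}$. If $K$ is large, we get $\log N(\varepsilon)\gtrsim K$. Theorem 2 supplies the term $\log(1/\varepsilon)$ and covers bounded $K$. ∎

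## 5. CONCLUSION

Theorems 1 to 4 establish Table 1 for nonconvex problems satisfying Assumption 1 with large $L$. For the weights used in [1], the worst-case cost of a small safeguard $\tau\ge\varepsilon$ is a factor of order $1/\tau$, and the complexity without safeguards is of order $\varepsilon^{-3}$. Lowering $w_2$ below $1$, or lowering $w_1$ below $\theta/2$, gives the order $\varepsilon^{-2}$ with no safeguard at all. Any $w_2>1$ makes the unsafeguarded method exponentially slow, already in three variables.

The examples depend on $\varepsilon$, and the dimension of those in Theorems 2 and 3 grows as $\varepsilon\to0$. At $(w_1,w_2)=(\theta/2,1)$ we have proved only $\varepsilon^{-2}\lesssim N(\varepsilon)\lesssim\varepsilon^{-2}/(\varepsilon+\tau)$, and the exact order there remains open.

## REFERENCES

[1] Jong, Y., Kim, Y., & Ri, D. (2026). A new adaptive weighted hybrid conjugate gradient method for unconstrained optimization problems. *Journal of Decision Science and Optimization*, *2*(2), 97-112.

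[2] Al-Baali, M. (1985). Descent property and global convergence of the Fletcher-Reeves method with inexact line search. *IMA Journal of Numerical Analysis*, *5*(1), 121-124.

[3] Gilbert, J. C., & Nocedal, J. (1992). Global convergence properties of conjugate gradient methods for optimization. *SIAM Journal on Optimization*, *2*(1), 21-42.

[4] Zhang, L., Zhou, W., & Li, D. (2006). Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search. *Numerische Mathematik*, *104*, 561-572.

[5] Stanimirović, P. S., Ivanov, B., Djordjević, S., & Brajević, I. (2018). New hybrid conjugate gradient and Broyden-Fletcher-Goldfarb-Shanno conjugate gradient methods. *Journal of Optimization Theory and Applications*, *178*, 860-884.

[6] Cartis, C., Gould, N. I. M., & Toint, P. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, *20*(6), 2833-2852.

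[7] Carmon, Y., Duchi, J. C., Hinder, O., & Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, *184*, 71-120.

[8] Chan-Renous-Legoubin, R., & Royer, C. W. (2022). A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization*, *10*, 100044.

[9] Neumaier, A., Kimiaei, M., & Azmi, B. (2024). Globally linearly convergent nonlinear conjugate gradients without Wolfe line search. *Numerical Algorithms*, *97*, 1607-1633.

[10] Kimiaei, M., & Babaie-Kafaki, S. (2026). *Safeguarded learning-assisted nonlinear conjugate gradient methods* [Preprint]. arXiv:2611.25707.

[11] Das Gupta, S., Freund, R. M., Sun, X. A., & Taylor, A. (2023). *Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses*. arXiv:2301.01530.

[12] Powell, M. J. D. (1984). Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis* (Lecture Notes in Mathematics, Vol. 1066, pp. 122-141). Springer.

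[13] Azagra, D., Le Gruyer, E., & Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, *274*, 3003-3032.
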